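# Choosing Abstractions for Decision-Theoretic Planning with at Most Twice the Best Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Dearden solve a large Markov decision process approximately by keeping $k$ of its $n$ atoms, and they bound the loss by the utility span of the resulting clusters. The abstract problem has only $N=2^k$ states, but there are about $n^k$ abstractions to choose from. We ask whether a good one can be chosen in time polynomial in $N$ and the input length. For their representation, with conjunctions of literals as discriminants, we give a deterministic algorithm that meets this time bound and achieves at most twice the least possible span. We then treat inexact abstractions, whose transition probabilities are only approximately correct. Given a procedure that evaluates one abstraction and returns its worst pairs of worlds, we achieve twice the least error with $O(N^8)$ evaluations, however large $n$ is, and polynomial additional work. Such a procedure is efficient when actions have a bounded number of aspects. Any smaller factor requires essentially exhaustive search of a deterministic black-box method, and is impossible within our time bound unless $\mathrm{FPT}=\mathrm{W}[1]$.

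## 1 Introduction

Abstraction is a standard response to the size of the state spaces in decision-theoretic planning. Boutilier and Dearden [5] proposed a simple form of it for Markov decision processes (MDPs). A planner selects some atoms that matter to utility, adds the atoms that influence them, and ignores the rest. The number of atoms kept determines the time needed to compute a policy. The *utility span*, the largest variation of reward within a cluster, bounds the value lost. A planner with a deadline should therefore use the abstraction of least span among those it can afford.

However, choosing the abstraction also takes time. If the planner can afford $k$ atoms, it can afford a computation on $N=2^k$ states. It cannot in general afford to inspect $\binom nk$ sets of atoms. We ask how good an abstraction can be found in time polynomial in $N$ and in the length of the problem description.

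The answer is a factor of two. For the abstractions of [5], with conjunctive discriminants, we find one with at most $k$ atoms and at most twice the least span (Theorem 5). Unless $\mathrm{FPT}=\mathrm{W}[1]$, no smaller factor can be guaranteed in this time, even by an algorithm allowed any computable function of $k$ as its number of atoms (Theorem 10).

Our main result (Theorem 9) removes the requirement that every influence on a kept atom also be kept. An arbitrary set of atoms has a transition error as well as a span, and adding an atom can make this error worse. We show that the same factor is attainable whenever single abstractions can be evaluated, as they can when each action has a bounded number of aspects. The number of abstractions evaluated is polynomial in $N$, with a bound independent of $n$. We know of no earlier method, short of exhaustive search, that guarantees any constant factor for either problem. All of these results compare error *bounds*. A particular abstract policy may do much better than its bound.

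In the next section we define abstractions and their errors. Section 3 describes the representation of actions and utilities and the cost of evaluating one abstraction. Section 4 presents the two algorithms and the lower bounds.

## 2 Markov Decision Processes

The atoms are numbered by $[n]=\{1,\dots,n\}$, and the set of worlds is $W=\{0,1\}^n$. An MDP consists of a finite set of actions, transition probabilities $Pr(w,a,v)$, a reward function $R$ on $W$, and a discount factor $0<\beta<1$. The value $V_\pi(w)$ of a policy $\pi$ is the expectation of $\sum_{t\ge0}\beta^tR(w_t)$ when $w_0=w$. The optimal value is $V^*(w)$.

For $S\subseteq[n]$, let $w_S$ be the restriction of $w$ to $S$. Let $P_S(w,a)$ be the distribution of $v_S$ when $v$ is drawn from $Pr(w,a,\cdot)$. We write $\|P-P'\|$ for total variation distance, which is half the $\ell_1$ distance.

**Definition** The *span* and the *transition error* of $S$ are
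$$\delta(S)=\max_{x_S=y_S}|R(x)-R(y)|,\qquad \epsilon(S)=\max_a\,\max_{x_S=y_S}\|P_S(x,a)-P_S(y,a)\|.$$

The abstract MDP for $S$ has one state for each cluster of worlds that agree on $S$. Its reward $\widetilde R$ is the midpoint of the rewards in the cluster. Its transitions are $P_S(w,a)$, for a fixed representative $w$ of the cluster. An optimal abstract policy induces a concrete policy $\pi$.

The next bound is Theorem 4 of [5] when $\epsilon(S)=0$. Extensions of this kind are well known [1, 9], and we include a proof to fix the constants. Let $\rho=\delta(\emptyset)$ be the range of $R$.

**Proposition 1** *For every world $w$,*
$$V^*(w)-V_\pi(w)\le B(S):=\frac{\beta\,\delta(S)}{1-\beta}+\frac{2\beta\rho\,\epsilon(S)}{(1-\beta)^2}.$$

*Proof.* Regard the optimal abstract value $\widetilde V$ as a function on $W$. Its range is at most $\rho/(1-\beta)$. Consider the MDP with the concrete transitions and reward $\widetilde R$. Both its optimal Bellman operator and the operator for $\pi$ move $\widetilde V$ by at most $\beta\rho\epsilon(S)/(1-\beta)$. Their fixed points are therefore within $\beta\rho\epsilon(S)/(1-\beta)^2$ of $\widetilde V$. This gives the second term.

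Since $|R-\widetilde R|\le\delta(S)/2$, restoring $R$ changes the difference between two policies started at the same world by at most $\sum_{t\ge1}\beta^t\delta(S)$. This gives the first term. ∎

We allow some freedom in how the two errors are combined.

**Definition** Fix rational weights $\lambda,\mu\ge0$, and let $\Phi(u,v)$ be either $\lambda u+\mu v$ or $\max(\lambda u,\mu v)$. The *error* of $S$ is $\mathrm{err}(S)=\Phi(\delta(S),\epsilon(S))$.

Both $\delta$ and $B$ are errors in this sense. The proofs use the fact that $\Phi$ is nonnegative, monotone and subadditive on nonnegative arguments.

Earlier work on selection addresses somewhat different problems. Dean, Givan and Leach [8] construct approximately homogeneous partitions of factored MDPs by splitting clusters, without a guarantee relative to the smallest such partition. Even-Dar and Mansour [10] study small approximate models of MDPs whose states are listed explicitly. Ortner, Maillard and Ryabko [17] select among approximate representations from a given list. In our problem both the state space and the list of candidates are too large to enumerate.

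## 3 Representation of MDPs

### 3.1 Actions and Utilities

We use the representation of [5]. A *discriminant* will always be a conjunction of literals, so an "else" case must be written out. The reward function is given by mutually exclusive and exhaustive discriminants, each with a utility.

An action consists of one or more *aspects*. Each aspect has its own mutually exclusive and exhaustive discriminants. Each of these carries a probability distribution over *effects*, which are consistent sets of literals to be made true. The aspects choose their effects independently, and jointly satisfiable discriminants of different aspects affect disjoint sets of atoms. All numbers are rational, and $L\ge n$ is the length of the description.

**Definition** A set $S$ is *closed* if it contains the atoms of every action discriminant whose effects mention an atom of $S$. The least closed superset of $J$ is $\mathrm{cl}(J)$.

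The closure is computable in polynomial time, and closed sets have $\epsilon(S)=0$ [5]. We call these abstractions *exact*. In the coffee robot example of [5], the closure of "the user has coffee" contains four of the seven atoms and has span $0.1$.

It is tempting to add atoms one at a time, each time reducing the span as much as possible. This can fail by any factor. Suppose that actions have no effects and $2\le k\le n-2$. Give a reward of 1 when atoms 1 and 2 both hold, plus a small amount $\gamma>0$ for each other true atom. Neither of the first two atoms reduces the span alone, so the greedy rule ignores them and ends with span at least 1. Yet $\delta(\{1,2\})=(n-2)\gamma$.

### 3.2 Evaluating an Abstraction

Fix a budget $1\le k<n$ and let $N=2^k$. Our algorithm for inexact abstractions sees the MDP only through two operations, each applied to a set $S$ of at most $k$ atoms.

**Definition** A *lookup* returns $R(w)$ and $P_S(w,a)$ for a given world $w$ and action $a$. An *evaluation* of $S$ returns a pair $x,y$ attaining the maximum in $\delta(S)$, and an action $a$ and pair $x',y'$ attaining the maximum in $\epsilon(S)$.

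**Proposition 2** *The span of any set, of any size, can be computed in time polynomial in $L$. A lookup takes time polynomial in $L$ and $N$. So does an evaluation, if the number of aspects per action is bounded by a constant.*

*Proof.* Two utility discriminants have models that agree on $S$ exactly when they contain no opposite literals on an atom of $S$. We try all pairs.

For a lookup, start with the distribution concentrated at $w_S$. Apply in turn the random effect that each aspect prescribes at $w$, restricted to $S$.

Finally, $P_S(w,a)$ depends only on $w_S$ and on the discriminant that $w$ satisfies in each aspect of $a$. With $c$ aspects there are at most $NL^c$ such combinations. Each is a conjunction of literals, so we can find a model or see that none exists. We compare all satisfiable pairs with the same assignment to $S$. ∎

## 4 Choosing an Abstract Model

Utility spans were used for abstraction by Horvitz and Klein [14] before [5]. Our way of minimizing them draws on work on *juntas*, which are functions of few variables. Fischer et al. [11] use the subadditivity of the influence of a set of variables. Blais, Weinstein and Yoshida [4] use its consequence that the intersection of two good sets of variables is fairly good. Proposition 4 below is the worst-case form of that observation.

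Tolerant junta testers [3, 7] measure the *average* error of one fixed function under the uniform distribution. They do not apply here, since a span can be decided by two worlds out of $2^n$, and the function $P_S$ changes with $S$.

We also use the search for large Fourier coefficients, which goes back to Goldreich and Levin [12]. Gopalan, Kalai and Klivans [13] combined that search with convex optimization. Our second algorithm does so too, inside a loop in the style of counterexample-guided refinement [6].

### 4.1 The Trial Sets

For $U,J\subseteq[n]$, let $\chi_J(U)=(-1)^{|J\setminus U|}$. Then $\chi_I\chi_J=\chi_{I\triangle J}$, and for every $T\subseteq[n]$,
$$\sum_{I\subseteq T}\chi_I(U)=2^{|T|}\,\mathbf 1[T\subseteq U],\qquad \sum_{I\subseteq T}(-1)^{|I|}\chi_I(U)=2^{|T|}\,\mathbf 1[T\cap U=\emptyset].\tag{1}$$

Both algorithms use a fixed list $Q$ of *trial sets* $U\subseteq[n]$. Repeated entries are treated as distinct, and $\mathbb E$ denotes the average over $Q$. The following tool is standard. The construction is from [2] and the decoding method is from [18, 19].

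**Proposition 3** *Let $1/\theta$ be a positive integer. A list $Q$ with the following properties can be constructed in time polynomial in $n/\theta$.*

*i) For every nonempty $J$, we have $0\le\mathbb E\chi_J\le\theta^2/2$.*

*ii) Given a rational function $f:Q\to[0,1]$ as a table, all $J$ with $|\mathbb E f\chi_J|\ge\theta$ can be found in deterministic polynomial time.*

*Proof.* Let $q$ be the least power of two exceeding $64n/\theta^4$. Represent the field $F$ of order $q$ by bit vectors, with inner product $\langle\cdot,\cdot\rangle$ modulo 2. For $s,t\in F$, put $U_{s,t}=\{i:\langle t,s^i\rangle=0\}$ in $Q$. With $p_J(X)=\sum_{i\in J}X^i$, we have
$$\chi_J(U_{s,t})=(-1)^{\langle t,p_J(s)\rangle}.$$
So $\mathbb E\chi_J$ is the fraction of $F$ consisting of roots of $p_J$. For nonempty $J$ this is at most $n/q$, which proves (i).

For (ii), let $\varphi_s(v)$ be the average over $t$ of $f(U_{s,t})(-1)^{\langle t,v\rangle}$. By Parseval's identity, $\sum_v\varphi_s(v)^2\le1$. Hence $\Lambda=\{(s,v):|\varphi_s(v)|\ge\theta/2\}$ has at most $4q/\theta^2$ points. By linear algebra, find a nonzero polynomial $H(X,Y)$ that vanishes on $\Lambda$, with degree at most $\theta q/4$ in $X$ and at most $16/\theta^3$ in $Y$. One exists because there are more than $4q/\theta^2$ coefficients.

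The average of $\varphi_s(p_J(s))$ over $s$ is $\mathbb Ef\chi_J$. If this has magnitude at least $\theta$, then $(s,p_J(s))\in\Lambda$ for at least $\theta q/2$ values of $s$. The degree of $H(X,p_J(X))$ is at most $\theta q/4+16n/\theta^3<\theta q/2$, so this polynomial is zero. Thus $Y-p_J(X)$ divides $H$.

Bivariate polynomials over $F$ can be factored deterministically in time polynomial in $q$ and the degrees [16]. We factor $H$ and check each candidate $J$. ∎

### 4.2 Exact Abstractions

The span can only decrease when atoms are added. It has one other useful property.

**Proposition 4** $\delta(S\cap T)\le\delta(S)+\delta(T)$.

*Proof.* Suppose $x$ and $y$ agree on $S\cap T$. The world that copies $x$ on $S$ and $y$ elsewhere agrees with $x$ on $S$ and with $y$ on $T$. Apply the triangle inequality. ∎

The first algorithm measures the spans of the trial sets. These are typically far too large to use as abstractions, but small sets can be decoded from the measurements.

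1. Construct $Q$ with $\theta=4^{-k}$, and compute $\delta(U)$ for each $U\in Q$.
2. For each value $r$ so obtained, let $f_r(U)=\mathbf 1[\delta(U)\le r]$. List all $J$ with $|\mathbb Ef_r\chi_J|\ge\theta$.
3. Among the closures of the listed sets that have at most $k$ atoms, return one of least span.

**Theorem 5** *In deterministic time polynomial in $L$ and $N$, the algorithm returns a closed set $S$ with $|S|\le k$ and*
$$\delta(S)\le2\min\{\delta(K):K\text{ closed},\ |K|\le k\}.$$
*Moreover, every set $K$ of at most $k$ atoms, closed or not, contains a listed set $J$ with $\delta(J)\le2\delta(K)$.*

*Proof.* The time bound follows from Propositions 2 and 3. The second claim implies the first, because $J\subseteq\mathrm{cl}(J)\subseteq K$ when $K$ is closed.

Fix $K$, and call $A\subseteq K$ *good* if $\delta(A)\le2\delta(K)$. Supersets of good sets within $K$ are good. Put $f(U)=\mathbf 1[\delta(U)\le\delta(K)]$, and for $A\subseteq K$ define
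$$g(A)=2^{|K|}\,\mathbb E\big[f(U)\,\mathbf 1[U\cap K=A]\big]=\sum_{J\subseteq K}(\mathbb Ef\chi_J)\,\chi_J(A).$$
If $f(U)=1$, then $U\cap K$ is good by Proposition 4. So $g$ vanishes on every set that is not good.

On the other hand, $f(U)=1$ whenever $K\subseteq U$. By (1) and Proposition 3(i),
$$g(K)=\sum_{J\subseteq K}\mathbb E\chi_J\ge1.$$
In particular $f$ is not identically zero on $Q$, so it is one of the functions $f_r$.

Now substitute $\chi_J(A)=\prod_{i\in J}(2\cdot\mathbf 1[i\in A]-1)$ and expand. This gives
$$g(A)=\sum_{T\subseteq A}b_T,\qquad b_T=2^{|T|}\sum_{T\subseteq J\subseteq K}(-1)^{|J\setminus T|}\,\mathbb Ef\chi_J.$$
If $T$ is not good, then none of its subsets is good, and induction on $|T|$ shows that $b_T=0$. If $T$ is good, then so is every $J$ in the sum for $b_T$. In that case $|b_T|\le2^{|K|}M$, where $M$ is the largest value of $|\mathbb Ef\chi_J|$ over good $J$.

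Therefore $1\le g(K)\le4^{|K|}M$. So $M\ge\theta$, and a good set is listed. ∎

Steps 1 and 2 do not look at the actions, so one list serves every domain with the same reward function. They also use nothing about $\delta$ beyond monotonicity and Proposition 4. Thus, for any nonnegative monotone subadditive set function $h$ given by an oracle, they minimize $h([n]\setminus S)$ over $|S|\le k$ to within a factor of two, with $2^{O(k)}n^{O(1)}$ nonadaptive queries.

### 4.3 Inexact Abstractions

A very weak influence can force many atoms into a closure, so the best abstraction need not be closed. The argument above does not extend to this case. The transition error is not monotone, since it is zero both for $\emptyset$ and for $[n]$. Nor can we evaluate it on large trial sets.

We instead keep a family of small candidates and use the trial sets to probe their worst pairs. Suppose the evaluation of $S$ returns $x,y$ and $a,x',y'$. For a trial set $U$, let $z$ be the world that copies $x$ on $U$ and $y$ elsewhere. Form $z'$ from $x'$ and $y'$ in the same way, and put
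$$d_S(U)=\Phi\big(|R(x)-R(z)|,\ \|P_S(x',a)-P_S(z',a)\|\big).$$

**Definition** The trial set $U$ *fails at* $S$ if $d_S(U)\ge\mathrm{err}(S)/2$.

Once $S$ is evaluated, failure is decided by a constant number of lookups.

**Proposition 6** *Suppose $S\subseteq K$ and $\mathrm{err}(S)>2\,\mathrm{err}(K)$.*

*i) If $U$ contains $K\setminus S$, then $U$ does not fail at $S$.*

*ii) If $U$ is disjoint from $K\setminus S$, then $U$ fails at $S$.*

*Proof.* If two worlds agree on $K$, their rewards differ by at most $\delta(K)$. Their distributions $P_S$ differ by at most $\epsilon(K)$, because $P_S$ is a marginal of $P_K$. Recall also that $x_S=y_S$ and $x'_S=y'_S$.

In case (i), $z_K=x_K$ and $z'_K=x'_K$. So $d_S(U)\le\mathrm{err}(K)<\mathrm{err}(S)/2$.

In case (ii), $z_K=y_K$ and $z'_K=y'_K$. The triangle inequality and the properties of $\Phi$ give $\mathrm{err}(S)\le d_S(U)+\mathrm{err}(K)$. So $d_S(U)>\mathrm{err}(S)/2$. ∎

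Each inadequate subset of $K$ thus carries information about the rest of $K$. But expanding each candidate separately would multiply the size of the family at every step. We pool the information in a linear program, which lets the family grow additively.

Let $\tau=2^{-k-1}$ and $\theta=\tau/3^k$, and construct $Q$ for this $\theta$. Let $\mathcal C$ be a nonempty family of sets of at most $k$ atoms that contains all subsets of its members. The program has variables $m_S$ and $f_S(U)$, for $S\in\mathcal C$ and $U\in Q$. For every $J\subseteq[n]$, define the linear expression
$$c(J)=\sum_{S\in\mathcal C,\ S\subseteq J}\mathbb E\big[f_S\,\chi_{J\setminus S}\big].$$
The constraints are:

- (a) $0\le f_S(U)\le m_S$, with $f_S(U)=0$ unless $U$ fails at $S$;
- (b) $\sum_{S\in\mathcal C}m_S\le3^k$;
- (c) $c(\emptyset)\ge1/2$, and $c(J)\ge-\tau$ for every nonempty $J\in\mathcal C$.

The algorithm starts with $\mathcal C=\{\emptyset\}$ and performs at most $2^k$ rounds of the following steps.

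1. Evaluate each new member of $\mathcal C$, and determine which trial sets fail at it.
2. Find any solution of (a)–(c). If there is none, stop.
3. Add to $\mathcal C$ every $J$ with $|J|\le k$ and $c(J)<-\tau$, together with all its subsets.

At the end it evaluates any remaining members and returns a member of least error.

**Proposition 7** *Let $|K|\le k$. Suppose that, at the start of a round, every $S\in\mathcal C$ with $S\subseteq K$ has $\mathrm{err}(S)>2\,\mathrm{err}(K)$. Then the program is feasible, and the round adds a new subset of $K$ to $\mathcal C$, whichever solution is chosen.*

*Proof.* We first exhibit a solution. For $S\in\mathcal C$ with $S\subseteq K$, set
$$m_S=2^{|K\setminus S|},\qquad f_S(U)=m_S\,\mathbf 1[U\cap(K\setminus S)=\emptyset].$$
Set all other variables to zero. Constraint (a) holds by Proposition 6(ii). Constraint (b) holds because $\sum_{S\subseteq K}2^{|K\setminus S|}=3^{|K|}$.

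For (c), let $J\in\mathcal C$ and $S\subseteq J\cap K$. Then $S\in\mathcal C$, and by (1),
$$\mathbb E[f_S\chi_{J\setminus S}]=\sum_{I\subseteq K\setminus S}(-1)^{|I|}\,\mathbb E\chi_{I\triangle(J\setminus S)}.$$
The term $I=J\setminus S$ is present exactly when $J\subseteq K$, and it equals $(-1)^{|J\setminus S|}$. By Proposition 3(i), the other terms total at most $m_S\theta^2/2$ in magnitude. Summing over $S$, we find that $c(J)$ is within $3^k\theta^2/2\le\tau$ of
$$\mathbf 1[J\subseteq K]\sum_{S\subseteq J}(-1)^{|J\setminus S|}=\mathbf 1[J=\emptyset].$$
Since $\tau\le1/2$, constraint (c) holds.

Now take an arbitrary solution. Exchanging sums and using (1),
$$\sum_{J\subseteq K}c(J)=\sum_{S\in\mathcal C,\ S\subseteq K}2^{|K\setminus S|}\;\mathbb E\big[f_S(U)\,\mathbf 1[K\setminus S\subseteq U]\big].$$
Every term on the right is zero, by Proposition 6(i) and constraint (a). Since $c(\emptyset)\ge1/2$, the values $c(J)$ on the nonempty subsets of $K$ sum to at most $-1/2$. There are fewer than $2^k$ such subsets, so one of them has $c(J)<-\tau$. By (c) it is not in $\mathcal C$, and Step 3 adds it. ∎

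The solution exhibited in this proof depends on $K$, which the algorithm does not know. It serves only to establish feasibility. It remains to show that Step 3 is affordable.

**Proposition 8** *For any solution of the program, at most $8\cdot36^k$ sets $J$ have $c(J)<-\tau$. They can be found in time polynomial in $n$, $N$ and the length of the solution.*

*Proof.* Let $\mathcal H$ be the family of these sets, and let $h=|\mathcal H|$. For $S\in\mathcal C$, put
$$G_S=\sum_{J\in\mathcal H,\ J\supseteq S}\chi_{J\setminus S}.$$
The sets $J\setminus S$ in this sum are distinct, so Proposition 3(i) gives $\mathbb EG_S^2\le h+h^2\theta^2/2$. By (a), (b) and the Cauchy–Schwarz inequality,
$$\tau h\le-\sum_{J\in\mathcal H}c(J)=-\sum_{S\in\mathcal C}\mathbb E[f_SG_S]\le3^k\sqrt{h+h^2\theta^2/2}.$$
Dividing by $3^k$ and squaring gives $\theta^2h^2\le h+\theta^2h^2/2$. Hence $h\le2/\theta^2=8\cdot36^k$.

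If $c(J)<-\tau$, then by (b) some $S\in\mathcal C$ with $S\subseteq J$ and $m_S>0$ satisfies $|\mathbb E[(f_S/m_S)\chi_{J\setminus S}]|\ge\theta$. So we apply Proposition 3(ii) to each function $f_S/m_S$ with $m_S>0$. For each set $I$ returned, we compute $c(S\cup I)$ and compare it with $-\tau$. ∎

The bound on $h$ does not depend on the size of $\mathcal C$. This is what keeps the family small.

**Theorem 9** *For any MDP and any error measure of Section 2, the algorithm returns a set $S$ with $|S|\le k$ and*
$$\mathrm{err}(S)\le2\min_{|K|\le k}\mathrm{err}(K).$$
*Moreover, every $K$ with $|K|\le k$ contains a member of the final family whose error is at most $2\,\mathrm{err}(K)$.*

*The algorithm is deterministic. It makes at most $1+8\cdot144^k=O(N^8)$ evaluations, all on sets of at most $k$ atoms. The number of lookups and the remaining computation are polynomial in $n$, $N$ and the lengths of the numbers involved.*

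*Proof.* Suppose the final family contains no such subset of $K$. Then Proposition 7 applies in every round. All $2^k$ rounds are therefore performed, and each adds a new nonempty subset of $K$. This is impossible, since $K$ has fewer than $2^k$ nonempty subsets.

By Proposition 8, a round adds at most $2^k\cdot8\cdot36^k$ sets. So $|\mathcal C|\le1+8\cdot144^k$ throughout, and each member is evaluated once. There are $O(|\mathcal C||Q|)$ lookups. Each linear program has size polynomial in $n$ and $N$ and can be solved in polynomial time. Step 3 takes polynomial time by Proposition 8. ∎

Two choices of error are worth stating. First take $\mathrm{err}=B$, and suppose the number of aspects per action is bounded. By Proposition 2 we can choose $S$ in time polynomial in $L$ and $N$, and we can then solve its abstract MDP by linear programming. The resulting policy satisfies
$$V^*(w)-V_\pi(w)\le2\min_{|K|\le k}B(K)\quad\text{for every }w\in W.$$

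Second, take $\mathrm{err}=\max(\delta/\delta_0,\epsilon/\epsilon_0)$ for positive rational tolerances $\delta_0$ and $\epsilon_0$. If some abstraction with at most $k$ atoms meets both tolerances, we find one with at most $k$ atoms that meets $2\delta_0$ and $2\epsilon_0$.

### 4.4 Limits on the Guarantee

Our lower bounds use a single action with no effects. Every set is then closed and has $\epsilon(S)=0$. The bounds therefore apply to the problems of both Theorem 5 and Theorem 9.

We use the following result of Karthik, Laekhanukit and Manurangsi [15]. Let $T$ and $g$ be computable functions. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm running in time $T(k)n^{O(1)}$ finds a dominating set of size at most $g(k)$ in every $n$-vertex graph that has one of size $k$.

**Theorem 10** *Let $1\le\alpha<2$, and consider finding a set $S$ with $\delta(S)\le\alpha\min_{|K|\le k}\delta(K)$ when all rewards lie in $\{-1,0,1\}$.*

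*i) Unless $\mathrm{FPT}=\mathrm{W}[1]$, this cannot be done with $|S|\le g(k)$ in time $T(k)L^{O(1)}$, for any computable $T$ and $g$.*

*ii) A deterministic algorithm that achieves $|S|\le k$, and sees the MDP only through evaluations and lookups, needs at least $\binom nk-1$ of these operations in the worst case.*

*Proof.* Let $\mathcal D$ be a family of nonempty subsets of $[n]$. Give reward $1$ to the world in which all atoms are true. For each $D\in\mathcal D$, give reward $-1$ to the world $y^D$ whose false atoms are exactly $D$. Give reward $0$ to all other worlds. The all-true world agrees with $y^D$ on $S$ exactly when $S\cap D=\emptyset$. So $\delta(S)\le1$ if $S$ meets every member of $\mathcal D$, and $\delta(S)=2$ otherwise.

For (i), let $\mathcal D$ consist of the closed neighborhoods of a graph on $[n]$. At most $n+1$ worlds have nonzero reward, so a decision tree for $R$ supplies $O(n^2)$ utility discriminants. If the graph has a dominating set of size $k$, the set returned has span less than 2. It is therefore a dominating set, and the result of [15] applies.

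For (ii), hide a set $K$ of size $k$, and let $\mathcal D$ consist of the complements of all the other $k$-sets. Every $S\ne K$ with $|S|\le k$ lies in a $k$-set other than $K$, and so has span 2. The only correct answer is $K$.

An adversary answers an evaluation of $S$ by choosing a $k$-set $K'\supseteq S$, declaring $K'\neq K$, and returning the all-true world and $y^{[n]\setminus K'}$. Any pair $x'=y'$ serves for the transition error. A lookup at a world with exactly $k$ true atoms is answered by ruling out that $k$-set. Other lookups do not depend on $K$. Each operation rules out at most one candidate, so two candidates remain after $\binom nk-2$ operations. ∎

The dependence of the running time on $N$ cannot be dropped either. Zuckerman [20] proved that, for every $\gamma>0$, it is NP-hard to approximate the independence number of a $v$-vertex graph within a factor of $v^{1-\gamma}$.

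**Theorem 11** *Let $C\ge1$ be a fixed integer. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $L$ alone finds, for every given $k$, a set $S$ with $|S|\le k$ and $\delta(S)\le C\min_{|K|\le k}\delta(K)$.*

*Proof.* Take a graph with $v$ vertices and independence number $\iota$. List its cliques of size $C+1$ as $D_0,\dots,D_{2^\ell-1}$, padding with empty sets to the next power of two, with $\ell\ge1$. Use one atom per vertex, and $\ell$ further atoms that encode an index $j$. Let the reward be $(C+1)j$ plus the number of true atoms in $D_j$. This needs at most $2^{\ell+C+1}$ discriminants, a polynomial number.

A set $S$ that omits an index atom has span at least $C+1$. Any other set has span $\max_j|D_j\setminus S|$.

Run the supposed algorithm with $k=\ell+v-u$ for $u=1,\dots,v$. Let $u$ be the largest value for which it returns span at most $C$. Omitting an independent set gives span at most 1, so $u\ge\iota$.

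The set returned for this $u$ omits at least $u$ vertices, and these contain no clique of size $C+1$. Ramsey's theorem gives $u<\binom{\iota+C}{C}\le(2\iota)^C$. Thus $u^{1/C}/2\le\iota\le u$. This approximates $\iota$ within a factor of $2v^{1-1/C}$, which is NP-hard. ∎

## 5 Concluding Remarks

We have shown that a planner able to evaluate single abstractions can find one with at most twice the least error, at a cost polynomial in the number of atoms and the size of the abstract model. For the exact abstractions of [5], with conjunctive discriminants, no separate evaluation procedure is needed. Below the factor two, the cost of deterministic black-box selection jumps to essentially that of trying every set of $k$ atoms.

Both algorithms produce a good *subset* of every competing set $K$. They therefore also handle any additional restriction that is inherited by subsets, such as a limit on the total cost of the sensors used. We simply discard the candidates that violate it.

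Several questions remain. The polynomials are of high degree, and we have not tried to make the algorithms practical. With an unbounded number of aspects, Theorem 9 still bounds the number of evaluations, but we give no efficient way to perform them. Finally, our abstractions keep the same atoms everywhere in the state space. It would be interesting to know what guarantee is possible for the nonuniform clusters suggested in [5].
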